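# Near-Optimal Scheduling With Heterogeneous Deadlines and Delayed Acknowledgments in Networks of Interfering Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns single-hop wireless networks in which packets arrive at random, carry individual deadlines, and are lost independently with a fixed, link-dependent probability. The links form a fixed number of cells, or cells of bounded density in the plane, and a cell may hold any number of mutually interfering links. We prove that, for every arrival process, a $1-\epsilon$ fraction of the per-slot-feedback capacity region remains achievable when each acknowledgment is late by a small fixed fraction of the packet's lifetime. For Markov traffic with a known law and an observed state, we give such a scheduler, with an arbitrarily small additive loss, that runs in polynomial time for fixed $\epsilon$. We also prove that the feedback result fails on general interference graphs, and that exact optimization is NP-hard even in one cell.

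## I. Introduction

We consider the scheduling of real-time packets over unreliable links, and ask how much feedback and how much computation are needed to come close to capacity. Hou, Borkar and Kumar [2] solved the scheduling problem for an access point whose packets all arrive together and expire together. Jaramillo, Srikant and Ying [1] allowed general interference and heterogeneous deadlines, provided that the arrivals of each frame are known in advance. With per-slot acknowledgments, their scheduler must optimize over all adaptive policies in every frame. They reduced this search to a greedy rule for colocated links with a common arrival time and deadline. Their simulation also suggested that per-slot feedback adds little throughput.

Later work removed the advance knowledge of arrivals, at the price of exponential complexity or a constant loss. Deng *et al.* [4] described the capacity region of an access point through a Markov decision process whose size is exponential in the number of flows. Kang *et al.* [3] analyzed largest-deficit-first scheduling. For colocated networks with Markov traffic, Tsanikidis and Ghaderi achieved a fraction $1-1/e$ of capacity with reliable links [5], and guarantees between $1/2$ and $1-1/e$ with any number of unreliable links [6]. Their policies need no traffic statistics and use per-slot feedback.

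Our results are the following.

1. For a fixed number of cells, or cells of bounded density in the plane, we give a polynomial-time scheduler that achieves a fraction $1-\epsilon$ of capacity, up to an arbitrarily small additive error. The number of links per cell and the range of lifetimes are unrestricted. Arrivals are revealed only when they occur. They are driven by an observed Markov chain whose law can be sampled.
2. This scheduler tolerates an acknowledgment delay proportional to each packet's lifetime. The constant of proportionality does not depend on the number of links, the channels or the traffic. If running time is ignored, the result holds for every arrival process.
3. On general interference graphs no such constant exists. A delay that is a vanishing fraction of the lifetime can cost a fixed fraction of capacity.
4. The exact per-slot-feedback problem of [1] is NP-hard for colocated links, even when only two links are unreliable. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the running time cannot be made polynomial in $1/\epsilon$.

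Approximation schemes for other adaptive problems appear in [7], [8]. The closest in method is that of Anari *et al.* [9], which enforces large capacity constraints only in expectation, on a hierarchy of constant depth. Our hierarchy has unbounded depth, and its losses do not accumulate across levels. We borrow random shifting from [10], sparse sampling from [11], and the drift argument from [14]. We also use the idea, found in Drucker [12], that the average of a bounded sequence is predictable at a randomly chosen scale.

Sections II and III give the model and the main theorem. Section IV develops the decomposition behind it, and Section V turns it into an online algorithm. Section VI contains the two negative results, and Section VII concludes. The longer proofs are in the appendices.

## II. Network Model

The links are partitioned into $\kappa$ *cells*. In each slot an *admissible* set of cells is activated, and at most one link of each active cell makes an *attempt* to send one packet. Single cells are admissible, and so are subsets of admissible sets. A colocated network has $\kappa=1$.

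A frame has $T$ slots and $n$ potential packets. Packet $j$ belongs to a link and has a *window* of $L_j$ consecutive slots that ends at its deadline $\tau_j\le T$. We call $L_j$ its *lifetime*. The packet either arrives in the first slot of its window or does not arrive.

The traffic has a state in a finite set $\Omega$, with a given initial value $\omega_0$. In slot $t$, the new state $\omega_t$ and the set of arrivals are drawn jointly from a law that depends only on $t$ and $\omega_{t-1}$. The scheduler observes both before it acts in slot $t$, and it can sample from these laws. Arrivals known at the start of the frame, as in [1], correspond to deterministic laws.

An attempt on link $l$ succeeds with probability $q_l>0$, independently of the traffic and of other attempts. A packet is delivered if it has a successful attempt within its window. Further attempts are allowed but earn nothing.

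With *feedback delay* $\delta$, the outcome of an attempt on packet $j$ in slot $t$ is reported at the end of slot $t+\lfloor\delta L_j\rfloor$. Per-slot feedback is the case $\delta=0$. Policies are causal and may randomize.

## III. Static Problem Formulation

Let $\mathcal C_\delta$ be the set of nonnegative vectors dominated by the expected per-link deliveries of some policy with feedback delay $\delta$. For link weights $w\ge0$, define
$$\mathrm{OPT}(w)=\max_{\mu\in\mathcal C_0}\sum_l w_l\mu_l .$$
Packet $j$ inherits $w_j$ and $q_j$ from its link. Put $\rho_j=w_jq_j$ and $\rho_{\max}=\max_j\rho_j$. The expected weight that a policy delivers equals the expected sum of $\rho_j$ over its attempts on undelivered packets.

**Theorem 1.** For every $\kappa$ and $\epsilon\in(0,1)$ there is a $\delta>0$ with the following property. Given a network with $\kappa$ cells, weights $w$ and $\eta\in(0,1)$, a randomized policy with feedback delay $\delta$ delivers expected weight at least
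$$(1-\epsilon)\,\mathrm{OPT}(w)-\eta\rho_{\max}.$$
This holds even if only deliveries acknowledged by their deadlines are counted. For fixed $\kappa$ and $\epsilon$, the running time and the number of traffic samples are polynomial in the input length, $T$, $|\Omega|$ and $1/\eta$. ⋄

With known arrivals we may assume that every packet arrives. Then $\mathrm{OPT}(w)\ge\rho_{\max}$, and the guarantee is purely multiplicative.

**Corollary 1.** Suppose that the cells are points in the plane, with at most $\Delta$ in any unit square. Suppose that the admissible sets are the independent sets of a graph whose edges have length at most one. Then Theorem 1 holds for any number of cells, with $\Delta$ in the role of $\kappa$. ⋄

*Proof.* Let $S=\lceil4/\epsilon\rceil$. Delete every $S$th row and column of unit squares, with random offsets. Each cell survives with probability at least $1-\epsilon/2$. The survivors form mutually noninterfering clusters of at most $\Delta S^2$ cells. An optimal policy induces a policy on each cluster, which simulates the rest of the network privately. Apply Theorem 1 to each nonempty cluster with $\epsilon/2$ and $\eta/n$. ∎

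This also covers ad hoc links placed at arbitrary density, where two links conflict when they are within distance one. The benchmark is then the optimum for the slightly larger conflict range $1+\theta$, for a fixed $\theta\in(0,1)$. Take as cells the grid squares of side $\theta/3$, let two squares conflict if their distance is at most one, and rescale.

**Corollary 2.** For the networks of Theorem 1 and Corollary 1, and for *every* arrival process independent of the channels and the scheduler,
$$(1-\epsilon)\,\mathcal C_0\subseteq\mathcal C_\delta .$$
Here $\delta$ depends only on $\epsilon$ and on $\kappa$ or $\Delta$. ⋄

*Proof.* Any arrival process is Markov when its history is taken as the state. The set $\mathcal C_\delta$ is compact, convex and downward closed, so a nonnegative point outside it is separated from it by nonnegative weights. Theorem 1 with $\eta\to0$ rules this out for points of $(1-\epsilon)\mathcal C_0$. ∎

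## IV. Decomposition of the Static Problem

We sort packets into levels by lifetime. Each level sees the levels below it only through their expected reward and the expected number of slots that they leave unused. One reserve of slots then absorbs the fluctuations at all levels.

Scale the weights so that $\rho_{\max}=1$, and set
$$K=\lceil26/\epsilon\rceil,\quad N=\kappa K,\quad \sigma=1/N,\quad M=N^{N^2+4},\quad \delta=M^{-K}.$$

### A. Levels and Blocks

Draw $u$ uniformly from $\{1,\dots,K\}$ and put $\beta_b=M^{u+bK}$ for $b\ge0$. Stop at the first $b$ with $\beta_b\ge NT$, which is the *top* level. Partition time into nested intervals of lengths $\beta_b$, with a common uniform random shift. These are the *blocks* of level $b$.

A block of level $b\ge1$ has $M^K$ *children* of level $b-1$. At most two top blocks meet the frame. Outside the frame there are no arrivals, and the state is held fixed. When a level $b\ge1$ is understood, write
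$$g=\beta_{b-1},\qquad B=N^3g .$$

Packet $j$ has level $0$ if $L_j\le\beta_0/N$, and level $b\ge1$ if $Mg/N<L_j\le\beta_b/N$. A packet of level $b\ge1$ is

- *small*, with size $s_j=1/q_j$, if $1/q_j\le g$;
- *large*, with size $s_j=g$, if $1/q_j>Mg/N$.

A packet is *kept* if it has a level, its window lies in one block of that level, and it is small, large or of level $0$. From now on, "packets of level $b$" means kept ones.

An attempt in slot $t$ on a packet of level $b\ge1$ is *early* if $\tau_j-t+1>Mg/N$. It is *late* if $t$ and $\tau_j$ lie in the same child. An attempt is *counted* if it is early, late, or made on a packet of level $0$.

**Lemma 1.** For each packet $j$ and each slot $t$ of its window, an attempt on $j$ in slot $t$ is counted with probability at least $1-5/K$. ⋄

*Proof.* A fixed number lies in one of the intervals $(\beta_b/N,\,M\beta_b/N]$ with probability at most $1/K$. Suppose that $L_j$, $1/q_j$ and $\tau_j-t+1$ all avoid these intervals. The attempt can then fail to be counted in only two ways. A block boundary may cut the window, or a child boundary may cut an interval $[t,\tau_j]$ of length at most $g/N$. Each has probability at most $1/N$. ∎

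### B. Plans

We define *plans* for a block $I$ entered in state $\omega$ by induction on the level. A plan may randomize, and it has a random *outcome* $(v,y)\in\mathbb R\times\mathbb R^\kappa$. Let $\mathcal A(I,\omega)$ be the set of nonnegative vectors dominated by the mean outcome of some plan.

At level $0$, a plan is a per-slot-feedback policy for the packets of level $0$ in $I$. Here $v$ is the sum of $\rho_j$ over attempts on undelivered packets, and $y_c$ counts the slots in which cell $c$ is active but silent.

At level $b\ge1$, the plan observes the traffic and acts at the start of each child $J$. A packet of level $b$ is *available* if it arrived before $J$ and the next $B$ slots lie in its window. The plan chooses:

1. a point $(v^J,y^J)\in\mathcal A(J,\omega')$, where $\omega'$ is the current state;
2. a nonnegative *amount* for each available small packet, such that the total $x_j$ given to packet $j$ over all children is at most $s_j$;
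3. a list of *bursts* to launch for available large packets.

A burst for $j$ has size $g$ and succeeds independently with probability $q_jg$. The plan learns its result $B$ slots after the launch. A burst is *useful* if no burst launched before it for the same packet is successful.

The *load* $z^J_c$ is the sum of the amounts and burst sizes chosen for cell $c$ at $J$. For every run $R$ of at most $N^3$ consecutive children and every cell, we require
$$\sum_{J\in R}\bigl(z^J_c-y^J_c\bigr)\le3\sigma B. \tag{1}$$
Choosing the zero point and no load always preserves (1). The outcome is
$$v=\sum_Jv^J+\sum_{j\text{ small}}\rho_jx_j+\sum_{\text{useful bursts}}\rho_jg,\qquad y=\sum_J\bigl(y^J-z^J\bigr).$$
The expected contribution of a large packet to $v$ is $w_j$ times the probability that one of its bursts succeeds.

Fix a deterministic optimal per-slot-feedback policy $\pi$ that never sends a delivered packet. For a block $I$ of level $b$, let $G^I$ be the sum of $\rho_j$ over the counted attempts of $\pi$ in $I$ on packets of level at most $b$. Let $U^I_c$ be the number of its attempts in $I$, in cell $c$, on packets of level greater than $b$.

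**Lemma 2.** For every history $\mathcal H$ of $\pi$ that reaches the start of $I$ in state $\omega$,
$$\Bigl((1-8\sigma)E[G^I\mid\mathcal H],\ E[U^I\mid\mathcal H]\Bigr)\in\mathcal A(I,\omega). \quad ⋄$$

No spare capacity is lost in Lemma 2. This is why the factor $1-8\sigma$ does not depend on the number of levels.

### C. Computing and Executing Plans

A *menu* for $(I,\omega)$ is a finite set of vectors, called *labels*, each attached to a plan whose mean outcome dominates it. These plans choose labels from the menus of the children instead of points of $\mathcal A$. They satisfy (1) with $4\sigma B$ on the right.

**Lemma 3.** In polynomial time, and with probability at least $1-\eta/(2\kappa T)$, one can construct menus for all pairs $(I,\omega)$ with two properties. Every attached plan runs in polynomial time. Every point of $\mathcal A(I,\omega)$ exceeds some label by at most $\eta/4$ in each coordinate. ⋄

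**Lemma 4.** Given such menus, a label $(v,y)$ of a top block can be executed by a polynomial-time policy with feedback delay $\delta$. The expected weight that it delivers and has acknowledged on time is at least $(1-13/K)v$. ⋄

*Proof of Theorem 1.* At the start of each top block, execute the label with the largest $v$ for the current state. The law of this state does not depend on the policy. If the construction of Lemma 3 succeeds, Lemmas 2–4 give expected weight at least
$$(1-13/K)(1-8/K)\sum_{I\text{ top}}E[G^I]-\eta/2 .$$
The sum is at most $\kappa T$, so the chance of failure costs at most another $\eta/2$. By Lemma 1, the average of the sum over $u$ and the shift is at least $(1-5/K)\,\mathrm{OPT}(w)$. Finally, $26/K\le\epsilon$. ∎

## V. Online Algorithm and Its Convergence Analysis

### A. Scheduler

Frame $k$ has a description $a(k)$, known at its start, which specifies the initial state and the traffic laws. Given the past, the traffic of frame $k$ and the next description depend only on $a(k)$. We assume that $a(k)$ is a finite irreducible Markov chain, which includes the i.i.d. case.

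Let $\mathcal C$ be the stationary average of the regions $\mathcal C_0(a)$, and let $\lambda_l$ be the mean number of arrivals per frame at link $l$. This link may lose at most a fraction $p_l$ of its packets.

We use the deficit counters of [1], with $d(1)=0$ and step size $\gamma>0$. In frame $k$, run the policy of Theorem 1 or Corollary 1 with weights $w_l/\gamma+d_l(k)$. Then set
$$d_l(k+1)=\bigl[d_l(k)+\tilde a_l(k)-I_l(k)\bigr]^+ .$$
Here $I_l(k)$ is the number of acknowledged deliveries, and $\tilde a_l(k)$ counts each arrival independently with probability $1-p_l$.

### B. Convergence Results

**Theorem 2.** Suppose that $\mu\in\mathcal C$ satisfies $(1-\epsilon)\mu_l\ge\lambda_l(1-p_l)+3\eta$ for all $l$. Write $\bar I_l(k)=\frac1k\sum_{i\le k}E[I_l(i)]$. Then the time average of the expected total deficit is $O(1+1/\gamma)$, and
$$\liminf_{k\to\infty}\bar I_l(k)\ge\lambda_l(1-p_l)\quad\text{for all }l,$$
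$$\liminf_{k\to\infty}\sum_lw_l\bar I_l(k)\ge\sum_lw_l\bigl((1-\epsilon)\mu_l-2\eta\bigr)-B_1\gamma,$$
where $B_1$ does not depend on $\gamma$. ⋄

The traffic need not come in frames. Suppose that it runs forever, driven by a time-homogeneous irreducible chain, with lifetimes at most $D$. Choose $T\ge D/\epsilon$ coprime to the period of the chain, and ignore the packets whose windows cross a frame boundary.

**Corollary 3.** In this setting, if some causal policy achieves long-run per-slot delivery rates $\nu$, then $(1-\epsilon)T\nu\in\mathcal C$. Hence the scheduler meets all requirements that are at most $(1-\epsilon)^2\nu_l-3\eta/T$ per slot on every link. ⋄

*Proof.* Take any $T$ consecutive slots and condition on the history before them. On the packets whose windows lie in these slots, the given policy induces a frame policy. Each window lies in at least $(1-\epsilon)T$ such intervals. Average over all intervals, and use that $\mathcal C$ is closed and downward closed. ∎

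## VI. Limits on Feedback Delay and Complexity

Corollary 2 needs a restriction on the interference.

**Theorem 3.** For every sufficiently large $T=2^m$ there is a weighted interference graph with $T^2$ links and the following properties. Each link has one packet, whose window is the whole frame, and $q_l\in\{1/2,1\}$. Every policy with feedback delay $\delta=T^{-1/24}$ delivers expected weight at most $\frac{147}{148}\mathrm{OPT}(w)$. ⋄

The next result shows that, unless $\mathrm P=\mathrm{NP}$, the exact problem stops being tractable once the common window of [1] is dropped.

**Theorem 4.** Computing $\mathrm{OPT}(w)$ is NP-hard for colocated networks with known arrivals, one packet per link, only two unreliable links, and $T$ written in unary. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm for these instances attains $(1-\epsilon)\mathrm{OPT}(w)$ in time polynomial in the input length and $1/\epsilon$. ⋄

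## VII. Conclusions

With few cells, or cells of bounded density in the plane, nearly all of the real-time capacity region survives an acknowledgment delay proportional to packet lifetime. For observed Markov traffic with a known law, it can be reached in polynomial time, however many links share a cell.

The constants are far from practical: both $1/\delta$ and the degree of the polynomial are exponential in a power of $\kappa/\epsilon$. The algorithm does not cover hidden traffic states, and none of the positive results covers success probabilities that vary within a frame.

## Appendix A: Proof of Lemma 2

We use induction on the level. The plan carries out a *virtual run* of $\pi$ from $\mathcal H$. This run is driven by the true traffic and by channel outcomes that the plan supplies.

At level $0$, the plan activates the cells in which $\pi$ transmits. It makes the attempts of $\pi$ on packets of level $0$ and simulates all others. Its outcome dominates $(G^I,U^I)$.

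At level $b\ge1$, the plan advances the virtual run through each child after that child ends. Write $E_J$ for expectation given the virtual run up to the start of $J$. By induction, the plan may choose
$$(v^J,y^J)=\bigl((1-8\sigma)E_JG^J,\ E_JU^J\bigr).$$

Fix a cell $c$. All packets below are its packets of level $b$. Let $e_J$ and $a_J$ be the $E_J$-expected numbers of early and late attempts in $J$, so that $e_J+a_J\le y^J_c$. We construct an early stream and a late stream of load with three properties.

- (i) Over a run $R$, their loads are at most $g+\sum_{J\in R}(e_J+\sigma g)$ and $g+\sum_{J\in R}(a_J+\sigma g)$, respectively.
- (ii) Their expected total load is at most the expected number of counted attempts.
- (iii) Their expected reward is at least $1-8\sigma$ times the expected sum of $\rho_j$ over counted attempts.

Since $2g\le\sigma B$, property (i) gives (1). The vector $U^I$ is $\sum_JU^J$ minus the attempts of level $b$, so (ii) and (iii) complete the induction.

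### A. Early Attempts

Each early virtual attempt on $j$ is a *trigger* with probability $1/s_j$, and it fails if it is not a trigger. A trigger of a small packet succeeds. The $i$th trigger of a large packet succeeds if $\chi_{j,i}=1$, where the $\chi_{j,i}$ are independent Bernoulli variables with mean $q_jg$. All other attempts use private coins. The virtual run therefore has the correct law.

Each trigger pushes a request of size $s_j$ onto a stack. Serving a request means giving the amount $s_j$ to a small packet, or launching a burst for a large one. A request that is not served at one of the next $N^3$ children is deleted. Until then its packet is available, because the attempt was early.

Keep a counter, initially zero. At the start of $J$, subtract $e_J+\sigma g$ from it. While it is negative and the stack is nonempty, serve the newest request and add its size to the counter. If the counter is still negative, reset it to zero.

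The counter always ends in $[0,g]$, which gives (i) for this stream. An attempt creates requests of expected size one, which gives (ii).

Condition on the virtual run up to a given trigger. Let $Y$ be the total size of the later requests from the same child. Let $D_1,\dots,D_{N^3}$ be the total sizes requested in the following children, with conditional means $e_1,\dots,e_{N^3}$. Each slot contributes a size with conditional mean at most $1$ and conditional second moment at most $g$. Hence $Y$ and each $D_i$ have second moment at most $2g^2$.

While the given request waits, only newer requests are served and the counter is not reset. If the request is never served, then
$$Y+\sum_{i=1}^{N^3}(D_i-e_i)\ge\sigma B-g=(N^2-1)g .$$
The terms on the left are orthogonal. This event therefore has probability at most
$$\frac{2(N^3+1)}{(N^2-1)^2}\le3\sigma. \tag{2}$$
Thus small packets retain a fraction $1-3\sigma$ of their early reward.

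For large packets we must tie the virtual outcomes to the burst results, although these arrive late. Put $h=N^4$. Call trigger $i$ of packet $j$ *good* if its request is served and trigger $i+h$ does not occur within the next $2B$ slots.

If trigger $i$ is good, use the result of its burst as $\chi_{j,i+h}$. This result is known within $2B$ slots of the trigger, hence before it is needed. Draw all other $\chi$ variables privately. Goodness is decided without looking at the burst's result or at $\chi_{j,i+h}$. We may therefore regard all the $\chi$ variables as drawn independently in advance, with a good burst taking $\chi_{j,i+h}$ as its result.

Let $\mathcal E_i$ be the event that trigger $i$ occurs, is good, and that $\chi_{j,i+h}$ is the first nonzero term of $\chi_{j,1},\chi_{j,2},\dots$. These events are disjoint, and each implies a successful burst.

When trigger $i$ occurs, the first $i-1$ terms are zero. We bound three conditional probabilities:

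- The request is not served with probability at most $3\sigma$, by (2).
- Trigger $i+h$ comes too soon with probability at most $2B/(gh)=2\sigma$, by Markov's inequality.
- One of $\chi_{j,i},\dots,\chi_{j,i+h-1}$ is nonzero with probability at most $hq_jg\le\sigma$.

It follows that
$$\sum_i\Pr(\mathcal E_i)\ge(1-6\sigma)\,q_jg\,E[\text{triggers of }j]=(1-6\sigma)\,q_j\,E[\text{early attempts on }j]. \tag{3}$$

### B. Late Attempts

Late attempts cannot be postponed, so we predict them and serve them in advance.

Choose $r$ uniformly from $\{0,\dots,N^2-1\}$. Cut time into *phases* of length $P=N^rB$ and into *groups* of $N$ phases. Use one offset for all $r$, uniform among the child boundaries modulo $N^{N^2}B$. These choices are independent of the virtual run.

Ignore the late attempts in the first three phases of each group. This loses a fraction $3\sigma$ of their expected reward.

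Let $p$ be any other phase, and consider the packets with deadlines in $p$. Since $3P\le Mg/N$, their arrivals and early attempts all precede phase $p-2$. Since $P\ge B$, those that arrived are available throughout phase $p-2$. Let $\mathcal F$ be the virtual history at the start of phase $p-2$, and put
$$\hat x_j=E[\text{late attempts on }j\mid\mathcal F]\le\min(g,1/q_j)=s_j .$$

During phase $p-2$, go through these packets in decreasing order of $\rho_j$ and *offer* each the quantity $\hat x_j$. At child $J$ offer a total of $a_J+\sigma g$, or whatever remains. An offer may be split between children. Stop when the phase ends.

A small packet receives its offer as an amount. If it had a trigger, then $\hat x_j=0$, so its total never exceeds $s_j$.

For large packets, draw $\xi$ uniformly from $[0,g)$. Launch a burst for the current packet whenever the running total of offers to large packets passes a point of $\xi+g\mathbb Z$. A packet that is offered $x$ then gets one burst with probability $x/g$. Properties (i) and (ii) follow for this stream.

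It remains to bound what is not offered. Fix a threshold $\theta\ge0$, and define $a_J^\theta$ like $a_J$, but using only packets with $\rho_j>\theta$. Let $A_p=\sum_{J\subseteq p}a^\theta_J$, where children outside $I$ contribute zero.

The quantities $\hat x_j$ of these packets sum to $E[A_p\mid\mathcal F]$. These packets are offered first, and phase $p-2$ can offer at least $A_{p-2}+\sigma P$. Their shortfall is thus at most
$$\bigl(E[A_p\mid\mathcal F]-A_{p-2}-\sigma P\bigr)^+\le\frac{\bigl(E[A_p\mid\mathcal F]-A_{p-2}\bigr)^2}{4\sigma P}.$$
Since $A_{p-3}$ is $\mathcal F$-measurable, the numerator has expectation at most
$$2E(A_p-A_{p-3})^2+2E(A_{p-2}-A_{p-3})^2 .$$
Phases $p-3,\dots,p$ lie in one group. Let $\bar A_p$ be the average of the $A$ values over the group of $p$. Summing over $p$, the expected shortfall is at most
$$4N\,E\sum_p\frac{(A_p-\bar A_p)^2}{P}. \tag{4}$$

Define $f(t)=a_J^\theta/g\in[0,1]$ for $t\in J$. Let $\Pi_r$ be the operator that averages over phases of length $N^rB$. The sum in (4) equals $\|\Pi_rf-\Pi_{r+1}f\|_2^2$. The partitions are nested, so these differences are orthogonal, and
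$$\sum_r\|\Pi_rf-\Pi_{r+1}f\|_2^2\le\|f\|_2^2\le\sum_Ja^\theta_J .$$
Averaging over the $N^2$ values of $r$ bounds (4) by $4\sigma E\sum_Ja_J^\theta$.

Now integrate over $\theta$ and add the loss from the ignored phases. The expected $\rho$-weighted sum of the offers is at least $1-7\sigma$ times the expected reward of the late attempts.

Small packets earn their offers in full. For a large packet $j$, let $i_0$ be its total number of triggers. A positive offer implies that $\chi_{j,1},\dots,\chi_{j,i_0}$ are zero. The virtual run never uses the next $h$ terms. Given that run and the offers, they are all zero with probability at least $1-\sigma$.

The event that these $i_0+h$ terms are zero and a late burst for $j$ succeeds is disjoint from every $\mathcal E_i$. Its probability is at least $(1-\sigma)q_jE[\text{offer to }j]$. Adding this to (3) proves (iii). ∎

## Appendix B: Proof of Lemma 3

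Let $\Lambda=O(T)$ be the number of blocks inside the top blocks, and put $\zeta=\eta/(4\Lambda)$. Let $n_I$ count the blocks contained in $I$, including $I$. We build the menus from the bottom up, with error at most $\zeta n_I$ for $I$.

Every menu includes the zero label, attached to the idle plan. By induction, outcomes satisfy $y_c\le|I|$ and $v+\sum_cy_c\le\kappa|I|$. It therefore suffices to use labels in $[-1,\kappa|I|]^{\kappa+1}$.

*Restricting the actions.* Take a plan of level $b\ge1$, and replace each point chosen for a child by a label that approximates it. The errors over a run total at most $1\le\sigma B$, so (1) holds with $4\sigma B$.

Group the small packets into classes, according to their cell and the set of children at which they are available. There are at most $\kappa M^{2K}$ classes. All arrivals of a class are known when it first becomes available.

At each child, round the total amount given to each class down to a multiple of $\zeta/(4\kappa M^{3K})$. Assign it to the packets of the class in decreasing order of $\rho_j$, filling each up to $s_j$. Amounts produce no observations, so the other decisions can stay as they were. No load increases, and the reward falls by at most $\zeta/4$.

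An action now consists of one label, one number per class, and at most $2\kappa N^3$ bursts. There are polynomially many actions, as there are at level $0$. In both cases a plan makes at most $H=M^K$ decisions. Its observations can be simulated, and its outcome is polynomially bounded and known at the end of the block.

*Optimizing in one direction.* Fix a probability vector $\theta\in\mathbb R^{\kappa+1}$, and take $\theta\cdot(v,y)$ as the payoff. Suppose that payoffs lie in $[-Q,Q]$ and that there are at most $A$ actions.

Following [11], estimate the value of an action by averaging recursively computed estimates at $S$ sampled successor histories. Estimate the value of a history by the maximum over actions. At depth $i$, the expected maximum error satisfies
$$\mathrm{err}_i\le A\bigl(Q/\sqrt S+\mathrm{err}_{i+1}\bigr).$$
It is therefore at most $HA^HQ/\sqrt S$. Acting greedily on fresh estimates loses at most $2H$ times this quantity. Since $H$ is constant, a polynomial $S$ gives a polynomial-time plan within $\zeta/8$ of the optimum.

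*Forming the menu.* Do this for each $\theta$ in a grid of the simplex, fine enough that rounding $\theta$ changes every payoff by at most $\zeta/8$. By simulation, find a vector $\hat z_\theta$ that is below the plan's mean outcome and within $\zeta/8$ of it in each coordinate. By Hoeffding's inequality, polynomially many samples make all these estimates correct with the required probability.

Let $z$ be the mean outcome of any restricted plan. For every probability vector $\theta$,
$$\theta\cdot z\le\max_{\theta'}\theta\cdot\hat z_{\theta'}+\zeta/2 .$$
By the minimax theorem, $z$ exceeds some convex combination of the $\hat z_{\theta'}$ by at most $\zeta/2$ in each coordinate.

Take as labels the points of a grid of mesh $\zeta/4$ that are dominated by such a combination. Linear programming finds them, together with the corresponding mixtures of plans. There are polynomially many labels, with a degree that does not depend on the level. The error added at this block is at most $\zeta/4+\zeta/2+\zeta/4=\zeta$. ∎

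## Appendix C: Proof of Lemma 4

### A. The Policy

Each block runs the plan attached to the label that its parent chose. Independently, each slot is reserved for at most one cell, with probability $7\sigma$ for each cell. It is unreserved with probability $\alpha=1-7/K$.

In an unreserved slot, the activations and attempts of the level-$0$ plan are carried out. In a reserved slot only the chosen cell is active, and the level-$0$ plan is given simulated outcomes. Packets of level $0$ have $\delta L_j<1$, so their feedback is immediate.

At level $b\ge1$, amounts are first converted to bursts. For a small packet $j$, lay its successive amounts end to end in $[0,s_j)$, and draw one uniform point of that interval. Launch a burst when an amount covers the point. An amount $x$ thus causes a launch with probability $x/s_j$, and each small packet has at most one burst.

A burst for $j$ is a sequence of attempts that stops at the first success. For a large packet it also stops after each failure with probability $(1/s_j-q_j)/(1-q_j)$. Its length $Z$ is geometric with mean $s_j$. It succeeds with probability $q_js_j$, independently of $Z$.

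Each burst is *retained* with probability $\alpha/(1+\sigma)$. A retained burst is sent in chunks of $\lceil\sigma s_j\rceil$ attempts. After each chunk it waits $g$ slots for the acknowledgments, which suffices because $\delta L_j\le g$. It is *completed* when the wait after the chunk containing attempt $Z$ ends.

A burst uses at most $Z+\sigma s_j$ slots. This bound has mean $(1+\sigma)s_j$ and second moment at most $3s_j^2$.

In an active cell, a slot goes to the lowest level that wants it. Within a level, it goes to the newest retained burst that is neither completed nor waiting. Every burst is removed $B$ slots after its launch. Any part that was not sent and acknowledged is then simulated, and the result of a large packet's burst is reported to the plan.

The choice between a real and a simulated outcome never depends on that outcome. We may therefore regard all lengths and results as drawn in advance. In particular, each plan evolves exactly as in its definition. Its evolution, and everything at lower levels, is independent of the uniform points, retention decisions and lengths of its own level.

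### B. Spare Slots

For a block $I$ of level $b$, let $X^I_c$ count its slots in which cell $c$ is active and unused by levels $0,\dots,b$. If $I$ runs the label $(v,y)$, then, conditionally on the past,
$$E[X_c^I]\ge\alpha y_c+7\sigma|I|. \tag{5}$$
At level $0$ this follows from the reservation rule. At higher levels, $X^I_c$ is $\sum_JX^J_c$ minus the slots used by the bursts of $I$. The latter have expectation at most $\alpha E\sum_Jz^J_c$. So (5) follows by induction.

### C. Completion of a Burst

Condition on the history of a plan up to a launch, including the results of all its bursts launched so far. Condition also on this burst being launched and retained. Let $R$ be the run of $N^3$ children that starts at the launch, and omit the cell index.

Each $X^J$ lies in $[0,g]$. The martingale formed by subtracting conditional means from $\sum_{J\in R}X^J$ has variance at most $gB/4$. By (5) and Chebyshev's inequality,
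$$\sum_{J\in R}X^J>\alpha\sum_{J\in R}y^J+6\sigma B \tag{6}$$
except with probability $\sigma/4$.

The given burst needs $C\le NZ/s_j+1$ chunks. Its attempts and waits occupy at most $2gC$ slots. This quantity has mean at most $2g(N+1)\le\sigma B$ and second moment at most $12N^2g^2$.

Let $W$ be $2gC$ plus the bounds $Z+\sigma s_j$ of all other retained bursts of this cell and level launched in $R$. Given the whole evolution of the plan, $W$ is a sum of independent terms, one for each small packet and one for each large burst.

The load of $R$ is at most $\sum_{J\in R}y^J+4\sigma B\le(1+4\sigma)B$. Hence the conditional mean of $W$ is at most $\alpha\sum_{J\in R}y^J+5\sigma B$. Since $N\ge26$, its conditional variance is at most
$$3g(1+4\sigma)B+12N^2g^2\le4gB .$$
So $W$ is below the right side of (6), except with probability $4\sigma$.

Suppose that the burst is not completed. Then every slot counted on the left of (6) is used by a burst launched in $R$, or falls in a wait of the given burst. That would make the left side at most $W$. The burst is therefore completed with probability at least $1-5\sigma$.

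A completed burst of a small packet delivers it. So does a completed burst of a large packet that is useful and successful, and each packet has at most one such burst. Every level $b\ge1$ thus realizes at least a fraction
$$\frac{\alpha(1-5\sigma)}{1+\sigma}\ge1-\frac{13}K$$
of its own expected reward. Level $0$ realizes at least a fraction $\alpha$. Summing over the blocks proves the lemma. ∎

## Appendix D: Proof of Theorem 2

Write $\mu$ as the stationary average of vectors $\mu(a)\in\mathcal C_0(a)$, and let $\lambda(a)$ be the mean arrival vector under $a$. Put $V(k)=\frac12\sum_ld_l(k)^2$. Given the past and $a=a(k)$, Theorem 1 gives
$$E\Bigl[V(k+1)-V(k)-\frac1\gamma\sum_lw_lI_l(k)\Bigr]\le n^2+\sum_ld_l(k)\lambda_l(a)(1-p_l)-\sum_l\Bigl(\frac{w_l}\gamma+d_l(k)\Bigr)\bigl((1-\epsilon)\mu_l(a)-\eta\bigr).$$

Choose $H$ so that, from every starting description, the expected averages of $\lambda_l(a)$ and $\mu_l(a)$ over $H$ frames are within $\eta/2$ of their stationary values. A deficit changes by at most $nH$ during $H$ frames. Averaging over frames $k,\dots,k+H-1$ bounds the right side by
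$$B_1-\eta\sum_ld_l(k)-\frac1\gamma\sum_lw_l\bigl((1-\epsilon)\mu_l-2\eta\bigr).$$

Sum over consecutive groups of $H$ frames. Since $V\ge0$ and $I_l\le n$, this gives the deficit bound and the objective bound. It also gives $E[V(k)]=O(k)$, so $E[d_l(k)]/k\to0$. The delivery requirements follow from $d_l(k+1)\ge\sum_{i\le k}(\tilde a_l(i)-I_l(i))$. ∎

## Appendix E: Proof of Theorem 3

We use a multiscale distribution of ordered pairs, similar to the one used for ordering problems in [13]. Identify the $T$ indices with $\{0,1\}^m$ in lexicographic order. Draw $e=(s,t)$ by choosing a uniform position $i$ and a common uniform prefix of length $i-1$. Set $s_i=0$ and $t_i=1$, and choose the two suffixes independently and uniformly. Let $\psi$ be the law of $e$. The pairs that contain a given index have mass $2/T$.

**Fact.** If a function $f$ from the indices to an ordered set takes at most $\exp(m/32)$ values, then $\psi\{f(s)<f(t)\}\le3/4$. ⋄

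*Proof.* For a uniform index $x$, the conditional mutual informations $I(f(x);x_i\mid x_{<i})$ sum to at most $m/32$ nats. Given $i$ and the prefix, let $d$ be the total variation distance between the laws of $f(s)$ and $f(t)$. Pinsker's inequality gives $E[d^2/2]\le1/32$, so $E[d]\le1/4$. The two values are conditionally independent, so $f(s)<f(t)$ has conditional probability at most $1/2+d$. ∎

The network has three kinds of links:

- for each index $t$, a reliable link $h_t$ of weight $30/T$;
- for each pair $e$, a link $u_e$ with success probability $1/2$ and weight $8\psi(e)$;
- for each pair $e$, a reliable link $v_e$ of weight $2\psi(e)$.

Let $\Gamma_t$ consist of $h_t$, all $u_e$ with $t\in e$, and all $v_e$ with $e=(\cdot,t)$. Two links do not interfere exactly when they lie in a common $\Gamma_t$ and are not of the form $\{u_e,v_e\}$.

With per-slot feedback, send the following in slot $t$: the link $h_t$, all $u_e$ with $e=(t,\cdot)$, and one link for each $e=(\cdot,t)$. This last link is $u_e$ if its packet is undelivered, and $v_e$ otherwise. The expected weight is $30+8\cdot\frac34+2\cdot\frac12=37$.

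Now let the delay be $D=\lfloor T^{23/24}\rfloor$ slots. Call the first slot in which $h_t$ is sent the *slot of $t$*. Only links of $\Gamma_t$ are sent in it. Call every slot that is not the slot of an index *irregular*. If $R$ slots are irregular, the links $h_t$ earn $30-30R/T$.

The pairs whose links are sent in any one slot intersect pairwise. They therefore form a star or a triangle, and have mass at most $3/T$. All pairs used in irregular slots together earn at most $30R/T$.

For $e=(s,t)$, let $c_s$ and $c_t$ be the fair coins that decide attempts on $u_e$ in the slots of $s$ and $t$. If $e$ is not used in an irregular slot, it earns at most $\psi(e)$ times
$$8c_s+8(1-c_s)c_t\,\mathbf 1\{u_e\text{ is sent in the slot of }t\}+2\cdot\mathbf 1\{v_e\text{ is sent in the slot of }t\}. \tag{7}$$

Call $e$ *informed* if $s$ has a slot and $t$ has none up to $D$ slots after it. This event is decided before $c_s$ is reported, so it is independent of $c_s$. Given this event, the last two terms of (7) have mean at most $\frac12\cdot4+\frac12\cdot2=3$.

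If instead the slot of $t$ comes before $c_s$ could be reported, they have conditional mean at most $2$. In the remaining case they vanish. Thus (7) has mean at most $6+\Pr(e\text{ is informed})$.

Cut the frame into intervals of length $D$. Let $f(t)$ be the number of the interval that contains the slot of $t$, or $\infty$ if there is no such slot. Informed pairs have $f(s)<f(t)$. For large $m$ the Fact applies on every sample path. The expected weight is therefore at most $30+6+\frac34=\frac{147}{148}\cdot37$. ∎

## Appendix F: Proof of Theorem 4

We reduce from Numerical Matching With Target Sums, which is strongly NP-complete [15]. The input consists of polynomially bounded positive integers $a_1\le\dots\le a_m$, $b_1\le\dots\le b_m$ and $z_1,\dots,z_m$, with $m\ge2$ and $\sum z_i=\sum a_i+\sum b_i$. The question is whether the $a$'s and $b$'s can be paired so that the sums are the $z$'s.

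*The instance.* Put $\nu=m^2$. The frame consists of four consecutive intervals $T_1,\dots,T_4$, of lengths $m$, $\nu+1$, $Q$ and $m(m-1)$. The number $Q\ge2\nu$ is fixed below. There are three kinds of packets.

- For each $(i,j)\in\{1,\dots,m\}^2$, a reliable *pair packet* of *quality* $a_i+b_j$ arrives in slot $i$ of $T_1$. Its deadline is slot $j(m-1)$ of $T_4$.
- Each slot of $T_3$ has a reliable *filler* with lifetime one.
- There are two *blockers*. The first has window $T_2$ and success probability $1/(2\nu)$. The second has window $T_3\cup T_4$ and success probability $1/(2Q)$.

Let $\Sigma$ be the total weight of the pair packets. Give each filler weight $2\Sigma$. Give a blocker with success probability $q$ a weight equal to $5/q$ times the total weight of all reliable packets.

Skipping one attempt on a pending blocker loses at least $q/4$ times its weight in expectation. An optimal policy therefore always sends a pending blocker, and otherwise a pending filler. These packets contribute a computable constant $V_0$.

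Let $X$ be the number of slots of $T_2$ left free by the first blocker, with distribution function $F$. Then $F(0)\ge1/2$, and $\Pr(X=x)\ge2\gamma_0$ for $0\le x\le\nu$, where $\gamma_0=1/(8\nu)$.

Independently of $X$, the second blocker is delivered in $T_3$ with probability $\theta_1\ge1/3$. It is delivered in $T_4$ with probability $\theta_2\le\nu/(2Q)$, and never with probability $\theta_0\ge1/4$.

Let $Z$ be the largest quality or target. For $1\le h\le Z$, let $N_h$ count the pair packets of quality at least $h$, and let $s_h^*$ count the targets that are at least $h$. Put $x_h=N_h-s^*_h$. If some $x_h$ is negative, the answer is no. Otherwise define
$$\Delta_h=\frac2{F(x_h)+F(x_h-1)}\in[1,4],\qquad W=6(4mZ+1).$$
A pair packet of quality $z$ has weight $W+\sum_{h\le z}\Delta_h$.

*The value of a policy.* We may assume that a set $S$ of exactly $m$ pair packets is sent in $T_1$. Let $s_h$ count its members of quality at least $h$. If the free slots of $T_2$ go to the heaviest remaining packets, the expected pair weight delivered in $T_1\cup T_2$ is
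$$\Phi(S)=W\,E\min(m+X,\nu)+\sum_h\Delta_h\varphi_h(s_h),\qquad\varphi_h(s)=E\min(s+X,N_h).$$
No other use of those slots does better. Let $\Phi^*$ be the same expression evaluated at $s^*$.

The function $\varphi_h$ is concave. Its slopes to the left and right of $s_h^*$ are $F(x_h)$ and $F(x_h-1)$. The choice of $\Delta_h$ therefore gives
$$\Phi(S)-\Phi^*\le\sum_h(s_h-s^*_h)-\gamma_0\sum_h|s_h-s^*_h|. \tag{8}$$

Call $S$ *safe* if all other pair packets can be sent in $T_4$. This holds exactly when, for every $j$, at least $j$ members of $S$ have second index at most $j$. For a safe $S$, the best expected pair weight lies between $\theta_1\Sigma+\theta_0\Phi(S)$ and this number plus $\theta_2\Sigma$.

If $S$ is unsafe, a packet is lost whenever $X=0$, so the upper bound drops by at least $\theta_1W/2$. Since $\Phi(S)\le\Phi^*+4mZ$ always holds, an unsafe $S$ earns at most $\theta_1\Sigma+\theta_0\Phi^*+\theta_2\Sigma-1$.

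For a safe $S$, the $k$th smallest first index and the $k$th smallest second index are both at most $k$. Hence
$$\sum_hs_h=\sum_{(i,j)\in S}(a_i+b_j)\le\sum_iz_i=\sum_hs_h^* .$$
Equality forces $S$ to use exactly the multisets $a$ and $b$. So $s=s^*$ yields a solution of the matching problem, and otherwise (8) gives $\Phi(S)\le\Phi^*-\gamma_0$. Conversely, a solution gives a safe set with $s=s^*$ that can be sent in $T_1$.

Choose $Q=\lceil4\nu\Sigma/\gamma_0\rceil$ and put $V^*=V_0+\theta_1\Sigma+\theta_0\Phi^*$. Then $\mathrm{OPT}\ge V^*$ on yes-instances, and $\mathrm{OPT}\le V^*-\gamma_0/8$ on no-instances. This proves NP-hardness.

The frame length and all weights are polynomially bounded, so the relative gap is inverse polynomial. A scheme polynomial in $1/\epsilon$, simulated polynomially many times, would distinguish the two cases with high probability. ∎

## References

[1] J. J. Jaramillo, R. Srikant, and L. Ying, "Scheduling for optimal rate allocation in ad hoc networks with heterogeneous delay constraints," arXiv:1007.1626, 2010.

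[2] I-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," in *Proc. IEEE INFOCOM*, 2009.

[3] X. Kang, W. Wang, J. J. Jaramillo, and L. Ying, "On the performance of largest-deficit-first for scheduling real-time traffic in wireless networks," *IEEE/ACM Trans. Netw.*, 2016.

[4] L. Deng, C.-C. Wang, M. Chen, and S. Zhao, "Timely wireless flows with general traffic patterns: Capacity region and scheduling algorithms," *IEEE/ACM Trans. Netw.*, 2017.

[5] C. Tsanikidis and J. Ghaderi, "On the power of randomization for scheduling real-time traffic in wireless networks," arXiv:2001.05146, 2020.

[6] C. Tsanikidis and J. Ghaderi, "Randomized scheduling of real-time traffic in wireless networks over fading channels," arXiv:2101.04815, 2021.

[7] A. Bhalgat, A. Goel, and S. Khanna, "Improved approximation results for stochastic knapsack problems," in *Proc. ACM-SIAM SODA*, 2011.

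[8] H. Fu, J. Li, and P. Xu, "A PTAS for a class of stochastic dynamic programs," in *Proc. ICALP*, 2018.

[9] N. Anari, R. Niazadeh, A. Saberi, and A. Shameli, "Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection," arXiv:1807.05477, 2018.

[10] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[11] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.

[12] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, 2013.

[13] V. Guruswami, R. Manokaran, and P. Raghavendra, "Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph," in *Proc. IEEE FOCS*, 2008.

[14] L. Georgiadis, M. J. Neely, and L. Tassiulas, "Resource allocation and cross-layer control in wireless networks," *Found. Trends Netw.*, 2006.

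[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979, problem SP17.
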